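\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Nor}{\mathcal N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\widetilde O}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\pitem}[1]{\par\noindent#1\ }
\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1:}\ }

\title{\bf Untempered KL-Regularized Policy Iteration for Adaptive LQR:\\
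Square-Root Regret from a Finite Amount of Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certainty-equivalent methods for the adaptive linear quadratic regulator reach regret of order $\sqrt T$ by adding a probing perturbation whose total energy is also of order $\sqrt T$.
KL-regularized policy iteration (KLPI)~\cite{bhole} draws its probing from a Gaussian policy, and it tempers this policy to stop the probing covariance from decaying like $1/t$.
We prove that the tempering can be dropped.
On every stabilizable plant with a nonzero state matrix, in all dimensions, untempered KLPI started after an offline phase of fixed length identifies the plant and has regret $\sqrt T\,\mathrm{polylog}\,T$, with high probability and for all $T$ at once.
This holds for a constant regularization weight, and even for weights under which the probing cost over the infinite horizon is finite.
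The missing information comes from the gain updates.
Along a poorly excited input direction the untempered update moves like an oscillator with a random spring, and Furstenberg's theorem on products of random matrices shows that this oscillator is unstable.
Tempering removes this effect: with any fixed tempering and probing of the same order, the gains miss the above convergence rate by a power of $t$ on almost every scalar plant.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the adaptive linear quadratic regulator (LQR) problem, a controller steers an unknown linear plant $(A,B)$ and pays a quadratic cost at every sample.
Its regret is what it pays in excess of the optimal average cost.
The basic obstacle is that a fixed feedback $u=Kx$ reveals only $A+BK$, which does not determine the optimal gain~\cite{lin,polderman}.
A controller that trusts its estimate may therefore settle on a wrong gain whose data never contradict the estimate.

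The usual remedy is to add a random probing perturbation to the input.
A probing variance of order $t^{-1/2}$ gives regret $\tO(\sqrt T)$ over $T$ samples~\cite{mania,faradonbeh,simchowitz,wang,jedra}, and the order $\sqrt T$ cannot be improved in general~\cite{simchowitz,ziemann}.
These analyses bound the information in the poorly excited directions from below by the probing energy, so they spend an energy of order $\sqrt T$.

Bhole, Mahmoudi Filabadi, Crevecoeur and Lefebvre~\cite{bhole} recently obtained the probing and the gain update from a single KL-regularized policy improvement, building on policy-gradient adaptive control~\cite{zhao}.
They show on a known plant that the plain iteration lets the probing covariance decay like $1/t$.
Their method, KLPI, therefore tempers the reference policy with an exponent $\alpha<1$.
They prove stability and convergence up to a bias for $\alpha<1$, assuming that the data are informative enough, and they ask for a regret bound and for the schedules of $\alpha$ and of the regularization weight that give sublinear regret.

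This paper shows that no schedule is needed.
The plain iteration, with $\alpha=1$ and a constant weight, already has regret $\tO(\sqrt T)$.
Its probing energy is $O(\log T)$, which by itself does not even meet the consistency condition of Lai and Wei~\cite{laiwei}, and the result survives when the energy is finite.
The reason is that $\alpha$ is also a forgetting factor.
For $\alpha=1$ the gain is an average over all past iterations, so the estimation noise acts on its \emph{velocity} instead of its position.
The gain then overshoots whenever it approaches an uninformative value, and the overshoots grow until they have excited the plant.
The probing only has to start this motion.

\runin{Related work}
Optimism~\cite{abbasi,cohen,bartos} and Thompson sampling~\cite{kargin} also reach regret $\tO(\sqrt T)$.
They explore by biasing or randomizing the design according to the uncertainty of the estimate, whereas KLPI uses only the point estimate.
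Regret of polylogarithmic order is possible when prior structure makes the optimal gain identifiable from its own data~\cite{cassel,liu,vignola}; we assume no such structure.
The method MFLQ~\cite{mflq} sums past state-action values, as untempered KLPI does, and has regret $O(T^{2/3+\epsilon})$ with forced exploration.
Incomplete learning under certainty equivalence is known from scalar regression problems~\cite{lairobbins}.
In the classical bursting phenomenon~\cite{anderson} a loop excites itself by becoming unstable, while here every gain stays close to the optimal one.
Our proof uses the theory of random matrix products~\cite{furstenberg,kifer,ledrappier}.
The scalar form of our oscillator, with its exponent $2/3$, is the nilpotent system studied in~\cite{pinsky}.

\runin{Contributions}
(i) We identify a random oscillator in the untempered gain update and construct a Lyapunov function that certifies its instability in every dimension (Proposition~\ref{prop:osc}).
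(ii) We prove that untempered KLPI identifies every stabilizable plant with $A\ne0$ and has regret $\tO(\sqrt T)$, with no condition on the data and no further condition on the ranks of $A$ and $B$ (Theorem~\ref{thm:main}).
A finite total probing cost suffices (Corollary~\ref{cor:finite}).
(iii) We prove that tempered KLPI with probing of the same order does not converge at the same rate (Theorem~\ref{thm:tempered}).

\runin{Organization}
Section~\ref{sec:setting} states the problem and the algorithm.
Section~\ref{sec:osc} explains the mechanism, and Section~\ref{sec:main} gives the regret bound.
Section~\ref{sec:cmp} treats the tempered method, and Section~\ref{sec:concl} concludes.

\runin{Notation}
$\|\cdot\|$ denotes the Euclidean or spectral norm.
We write $Z_t:=[U_t;X_t]$, $\Theta:=[B\ A]$, $\Pi:=[I_m\ 0]$ and $L_K:=[K;I_n]$.
The constants in $O(\cdot)$ and $\asymp$ depend only on the problem data $(A,B,Q,R,\Sigma_W,K_0,\theta,\gamma)$ introduced below, and $\tO(\cdot)$ also hides a power of the logarithm of time.

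\section{The LQR \& KL-regularized policy iteration}\label{sec:setting}

This section defines the plant, recalls KLPI from~\cite{bhole} and states our assumption.

\runin{Plant and cost}
The state $X_t\in\RR^n$ and the input $U_t\in\RR^m$ obey
\[
X_{t+1}=AX_t+BU_t+W_t,\qquad X_0=0,
\]
with independent $W_t\sim\Nor(0,\Sigma_W)$ and $\Sigma_W\succ0$.
The stage cost is $c(x,u):=x^\top Qx+u^\top Ru$ with known $Q,R\succ0$.

\runin{Matrices of a gain}
Let $\Theta'=[B'\ A']$ be a model and $K$ a gain that stabilizes it, so that $\Theta'L_K=A'+B'K$ is Schur.
The cost matrix $P$, the input Hessian $S$ and the slope $E$ are the functions of $(\Theta',K)$ given by
\begin{equation}\label{eq:PSE}
P=Q+K^\top RK+(\Theta'L_K)^\top P\,\Theta'L_K,\qquad S=R+B'^\top PB',\qquad E=RK+B'^\top P\,\Theta'L_K .
\end{equation}
The optimal gain $\cK(\Theta')$ is the unique stabilizing gain with $E=0$.
On the true plant the average cost is $C(K)=\Tr(P(\Theta,K)\Sigma_W)$, and $C(K)=\infty$ if $K$ is not stabilizing.
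Let $K^\star:=\cK(\Theta)$, let $P^\star,S^\star,C^\star$ be its objects, and put
\[
A_\star:=A+BK^\star,\qquad \Sigma^\star=\Sigma_W+A_\star\Sigma^\star A_\star^\top,\qquad F:=P^\star A_\star .
\]
If $F=0$, then $A_\star=0$ and $RK^\star=-B^\top F=0$, so $A=0$.
Hence $A\ne0$ implies $F\neq0$.

\runin{Adaptive loop}
The Gram matrix, the least-squares estimate and its error are
\[
G_t:=\sum_{i<t}Z_iZ_i^\top,\qquad \hat\Theta_t:=\Big(\sum_{i<t}X_{i+1}Z_i^\top\Big)G_t^{-1},\qquad \tilde\Theta_t:=\hat\Theta_t-\Theta=\Big(\sum_{i<t}W_iZ_i^\top\Big)G_t^{-1}.
\]
Algorithm~\ref{alg} is~\cite[Algorithm~1]{bhole}, started from the certainty-equivalent gain of $t_0$ offline samples.
The $\omega_t\sim\Nor(0,I_m)$ are independent of each other and of the process noise.
We call the case $\alpha=1$ \emph{untempered}.
The algorithm \emph{breaks down} if one of its steps is undefined, and it then applies $K_0$ without probing forever.
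We measure it by the realized regret
\[
\mathrm{Reg}_T:=\sum_{t_0\le t<T}\big(c(X_t,U_t)-C^\star\big).
\]

\begin{algorithm}[h]
\caption{KLPI with offline length $t_0$, offline gain $K_0$, exponent $\alpha\in(0,1]$ and weights $\tau_t>0$}\label{alg}
\begin{algorithmic}[1]
\State apply $U_t=K_0X_t+\omega_t$ for $t<t_0$ \Comment{offline phase}
\State $K_{t_0}\gets\cK(\hat\Theta_{t_0})$; \ $H_{t_0}\gets t_0\,S(\hat\Theta_{t_0},K_{t_0})$
\For{$t=t_0,t_0+1,\dots$}
\State $\Psi_t\gets\frac{\tau_t}2H_t^{-1}$; \ $\Omega_t\gets\Psi_t^{1/2}\omega_t$; \ apply $U_t=K_tX_t+\Omega_t$ \Comment{probing}
\State $\hat S_t\gets S(\hat\Theta_{t+1},K_t)$; \ $\hat E_t\gets E(\hat\Theta_{t+1},K_t)$
\State $H_{t+1}\gets\alpha H_t+\hat S_t$; \ $K_{t+1}\gets K_t-H_{t+1}^{-1}\hat E_t$ \Comment{gain update}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Plant and weights]\label{ass}
$A\neq0$ and $A+BK_0$ is Schur.
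The weights are deterministic, and there are $\theta\in[0,\frac12]$ and $\gamma\ge1$ such that $t^\theta(\log t)^{-\gamma}\le\tau_t\le t^\theta(\log t)^\gamma$ for all $t\ge t_0$.
\end{assumption}

For $\alpha=1$ the probing covariance has order $\tau_t/t$.
Thus $\theta=\frac12$ is the classical amount of probing, and our main interest is $\theta=0$.

\section{The untempered update as a random oscillator}\label{sec:osc}

This section describes the mechanism informally and then states the exact result on which the proof rests.

\runin{Averaging}
For $\alpha=1$ the gain update can be written as
\begin{equation}\label{eq:avg}
H_{t+1}(K_{t+1}-K^\star)=H_t(K_t-K^\star)+\hat S_t\big(K_t-\hat S_t^{-1}\hat E_t-K^\star\big).
\end{equation}
The gain is therefore a weighted average of the past policy-iteration steps $K_i-\hat S_i^{-1}\hat E_i$ of Hewer~\cite{hewer}, and $H_t\approx tS^\star$.

\runin{A heuristic for a scalar plant}
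Regress the past inputs on the past states, and let $\bar K$ be the coefficient and $V$ the residual sum of squares.
The number $V$ is the information about $B$.
Put $q:=K_t-\bar K$ and ignore the probing.
One sample moves the estimate of $B$ by about $qX_tW_t/V$, and it moves the estimated slope by $F$ times as much.
The gain changes by about $-\hat E_t/(tS^\star)$ per sample, so its \emph{second} difference is about $-qFX_tW_t/(tS^\star V)$.
This is an oscillator with a white-noise spring constant, and its natural time unit has order $(tV)^{2/3}$.
That unit is much shorter than $t$ exactly when $V\ll\sqrt t$.
If the oscillator is unstable, then $q$ grows, and adds to $V$, until $V$ is of order $\sqrt t$.

\runin{The oscillator}
For a general plant, one input direction gives a position $q\in\RR^n$ and a velocity $p\in\RR^n$.
The pair $\chi=(q,p)$ behaves like the diffusion with generator
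\begin{equation}\label{eq:gen}
\cD\varphi:=p^\top\nabla_q\varphi+\tfrac12\,(q^\top\Sigma^\star q)\,\Tr\big(F^\top\Sigma_WF\,\nabla_p^2\varphi\big).
\end{equation}

\begin{proposition}[Instability]\label{prop:osc}
If $F\neq0$, there are $\lambda_0>0$ and a smooth function $\varphi:\RR^{2n}\setminus\{0\}\to\RR$ such that $\varphi(u\chi)=\varphi(\chi)+\log u$ for all $u>0$ and $\cD\varphi\ge\lambda_0$ everywhere.
\end{proposition}
\begin{proof}See Appendix~\ref{app:osc}.\end{proof}

By the scaling relation, $\varphi(\chi)=\log\|\chi\|+O(1)$, and the derivatives of $\varphi$ of order $j\geq1$ are $O(\|\chi\|^{-j})$.
So $\log\|\chi\|$ grows at a positive rate from every starting point, even if $F$ has rank one.

\section{The adaptive loop}\label{sec:main}

This section states the guarantee for untempered KLPI and then computes what its probing costs.

\begin{theorem}[Untempered KLPI]\label{thm:main}
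Let $\alpha=1$ and let Assumption~\ref{ass} hold.
There are constants $\nu$ and $\bar t$, depending only on the problem data, with the following property.
If $t_0\ge\bar t$, then with probability at least $1-1/t_0$ Algorithm~\ref{alg} never breaks down and, for all $t\ge t_0$,
\pitem{(a)} $\lmin(G_t)\ge\sqrt t\,(\log t)^{-\nu}$ and $\|\hat\Theta_t-\Theta\|^2\le(\log t)^\nu/\sqrt t$;
\pitem{(b)} $K_t$ stabilizes the plant, $\|X_t\|^2\le\nu\log t$ and $C(K_t)-C^\star\le(\log t)^\nu/\sqrt t$;
\pitem{(c)} the probing cost satisfies $\Tr(S^\star\Psi_t)\le m\tau_t/t$;
\pitem{(d)} $\mathrm{Reg}_t\le\sqrt t\,(\log t)^\nu$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.
Since $\log\det G_t$ is $O(\log t)$, the Gram matrix is almost constant on most of polylogarithmically many windows in $[t/2,t]$.
If $\lmin(G_t)$ were too small, the gain would follow the oscillator~\eqref{eq:gen} on each such window, long enough to grow faster than every power of $t$.
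This is impossible.\end{proof}

The offline length does not depend on the horizon, and the algorithm uses no reset, projection or confidence set.
Up to logarithms, the rate in (d) has the order of the lower bounds in~\cite{simchowitz,ziemann}.

\begin{corollary}[A finite amount of probing]\label{cor:finite}
Let $\alpha=1$, $A\ne0$, $A+BK_0$ Schur and $t_0$ large.
The conclusions of Theorem~\ref{thm:main} hold for a constant weight $\tau$, with a total probing cost of at most $m\tau\log T$ up to time $T$.
They also hold for $\tau_t=(\log t)^{-2}$, and then
\[
\sum_{t=t_0}^\infty\Tr(S^\star\Psi_t)\le\frac m{\log(t_0-1)} .
\]
\end{corollary}
\begin{proof}Both sequences satisfy Assumption~\ref{ass} with $\theta=0$ and $\gamma=2$ once $t_0$ is large. Sum the bound in (c).\end{proof}

Summable probing cannot identify the plant by itself.
If the gain were frozen at $K$, then $[u;-K^\top u]^\top Z_t=u^\top\Omega_t$ for every $u$, so $\lmin(G_t)$ would stay bounded.
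The growth in (a) is thus produced by the gain updates.

\section{Comparing untempered and tempered KLPI}\label{sec:cmp}

This section shows that Corollary~\ref{cor:finite} depends on the choice $\alpha=1$.
For $\alpha<1$ the preconditioner has order one instead of order $t$.
We therefore divide the weights by $t$, so that the two methods probe with covariances of the same order.

\begin{theorem}[Tempered KLPI]\label{thm:tempered}
There is an absolute constant $\beta>0$ with the following property.
Let $n=m=1$, $\alpha\in(0,1)$, $t_0\ge2$, $K_0\in\RR$, and let the weights be deterministic with $\tau_t\le(\log t)^\gamma/t$ for some $\gamma$.
For Lebesgue-almost every $(A,B)\in\RR^2$, almost surely, either Algorithm~\ref{alg} breaks down or
\[
\limsup_{t\to\infty}\ t^{1/2-\beta}\big(C(K_t)-C^\star\big)=\infty .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:tempered}.
The tempered gain follows the certainty-equivalent gain closely, so the noise acts on its first difference.
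The distance from the uninformative gain is then nearly a supermartingale, and it supplies too little information.\end{proof}

In the simulations of~\cite{bhole} the averaging of past iterations had little effect.
This agrees with our results, because those simulations use a short memory ($\alpha=0.9$) and probing that does not decay.

\section{Conclusion}\label{sec:concl}

The decay of the probing covariance in untempered KLPI does not stop the learning.
The same accumulation that shrinks the covariance gives the gain inertia, and this inertia makes uninformative gains unstable (Proposition~\ref{prop:osc}).
As a result, the regret is $\tO(\sqrt T)$ even with a finite amount of probing (Theorem~\ref{thm:main} and Corollary~\ref{cor:finite}), whereas a fixed tempering loses the corresponding convergence rate on scalar plants (Theorem~\ref{thm:tempered}).

The constants $\nu$ and $\bar t$ are not explicit, because $\lambda_0$ comes from a compactness argument.
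The guarantee holds with high probability, and we do not bound the expected regret.
We also do not treat $\tau_t\equiv0$, or the case $A=0$, in which the optimal gain is zero and the oscillator has no noise.

\appendix
\section*{Overview of the Appendices}

Appendix~\ref{app:prelim} expands the slope near the optimum (Lemma~\ref{lem:local}) and shows that the untempered loop behaves well as long as $\lmin(G_t)$ stays above a threshold (Lemma~\ref{lem:regular}).
Appendix~\ref{app:osc} proves Proposition~\ref{prop:osc} and is independent of the rest.
Appendix~\ref{app:main} derives the oscillator from the algorithm (Lemma~\ref{lem:reduce}) and uses its instability (Lemma~\ref{lem:quiet}) to show that the threshold is never crossed.
Appendix~\ref{app:tempered} proves Theorem~\ref{thm:tempered} and uses only Lemma~\ref{lem:local}.

\section{Preliminaries}\label{app:prelim}

\begin{lemma}[Local expansions]\label{lem:local}
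For a stabilizable plant there is a closed ball $\mathcal U$ around $(\Theta,K^\star)$ such that the following hold for $(\Theta',K)\in\mathcal U$.
\pitem{(a)} $K$ stabilizes $\Theta'$, the maps $P,S,E,\cK$ are smooth, and $A+BK$ contracts the norm $(x^\top P^\star x)^{1/2}$ by a fixed factor below one.
\pitem{(b)} $\partial_KE[D]=S^\star D+O\big((\|\Theta'-\Theta\|+\|K-K^\star\|)\|D\|\big)$ and $K-S^{-1}E-K^\star=O(\|\Theta'-\Theta\|+\|K-K^\star\|^2)$.
\pitem{(c)} $\partial_{\Theta'}E[\Delta]=\Pi\Delta^\top P\,\Theta'L_K+O(\|\Delta L_K\|)$.
\end{lemma}

\begin{proof}
The solution of a stable Lyapunov equation is smooth in its data, and $A_\star^\top P^\star A_\star\preceq P^\star-Q$ gives the contraction.
Differentiating~\eqref{eq:PSE} in $K$ shows that $\partial_KP[D]$ solves a Lyapunov equation with constant term $D^\top E+E^\top D$.
So $\partial_KP=0$ and $\partial_KE[D]=S^\star D$ at $(\Theta,K^\star)$.
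Taylor's formula gives (b), and the implicit function theorem gives the smoothness of $\cK$.
For (c), the product $P\,\Theta'L_K$ in~\eqref{eq:PSE} depends on $\Theta'$ only through $\Theta'L_K$, and the derivative of the factor $B'^\top$ is $\Pi\Delta^\top$.
\end{proof}

In the rest of this appendix and in Appendix~\ref{app:main}, $\alpha=1$, Assumption~\ref{ass} holds and $t_0$ is large.
Let $\cF_t:=\sigma(\omega_i,W_i:i<t)$.
For a constant $k>0$, which Appendix~\ref{app:main} fixes in terms of the problem data, put
\[
v(t):=\frac{\sqrt t}{(\log t)^{3k}},\qquad d(t):=\Big(\frac{\log t}{v(t)}\Big)^{1/2}=\tO(t^{-1/4}),\qquad \mathfrak t:=\inf\{t\ge t_0:\lmin(G_t)<v(t)\}.
\]
Let $\cR_s\in\cF_s$ be the event that there is no breakdown up to the computation of $K_s$ and that, for all $t_0\le i\le s$,
\begin{align}
&\|X_i\|^2+\|W_{i-1}\|^2+\|\omega_{i-1}\|^2+\|\tilde\Theta_iG_i^{1/2}\|^2\le C_1\log i,\qquad\|G_i\|\le i^2,\label{eq:R1}\\
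&\|\tilde\Theta_i\|+\|K_i-K^\star\|+\|H_i/i-S^\star\|\le C_1d(i),\label{eq:R2}\\
&\Big\|\sum_{t_0\le j<i}(X_jX_j^\top-\Sigma^\star)\Big\|\le i^{4/5}.\label{eq:R3}
\end{align}
Here $C_1$ is the constant of Lemma~\ref{lem:regular} below.
When~\eqref{eq:R1} and~\eqref{eq:R2} hold at $i$ and $i+1$, we have $\Omega_i=\tO(i^{-1/4})$ and $X_{i+1}=A_\star X_i+W_i+\tO(i^{-1/4})$.
Let $\cL$ be the inverse of the map $Y\mapsto Y-A_\star YA_\star^\top$.
Expanding $X_{i+1}X_{i+1}^\top$ then gives
\begin{equation}\label{eq:poisson}
X_iX_i^\top-\Sigma^\star=\cL\big(X_iX_i^\top-X_{i+1}X_{i+1}^\top\big)+\cL(M_i)+\tO(i^{-1/4}),
\end{equation}
where $M_i:=W_iW_i^\top-\Sigma_W+A_\star X_iW_i^\top+W_iX_i^\top A_\star^\top$ has mean zero given $\cF_i$.

\begin{lemma}[Bounds above the threshold]\label{lem:regular}
There is a constant $C_1$ such that, with probability at least $1-4t_0^{-2}$, we have $\mathfrak t>4t_0$ and $\cR_s$ holds for all $t_0\le s<\mathfrak t$.
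\end{lemma}

\begin{proof}
Each of the following four events has probability at least $1-t_0^{-2}$.
\pitem{(i)} $\|W_i\|^2+\|\omega_i\|^2=O(\log\max(i,t_0))$ for all $i$, by Gaussian tail bounds.
\pitem{(ii)} $\lmin(G_{t_0})$ is at least a constant times $t_0$.
This follows from the Hanson--Wright inequality, since the offline regressors form a stable Gaussian linear process with a positive definite stationary covariance.
\pitem{(iii)} $\|(\sum_{i<s}W_iZ_i^\top)(I+G_s)^{-1/2}\|^2=O(\log\det(I+G_s)+\log t_0)$ for all $s$.
This is the self-normalized bound~\cite[Theorem~1]{selfnorm}, applied to each coordinate of $W_i$.
\pitem{(iv)} $\|\sum_{t_0\le i<s}M_i\mathbf 1\{\|X_i\|\le\log i\}\|\le s^{3/4}$ for all $s\geq t_0$.
Indeed, by Burkholder's inequality the moment of any fixed order $j$ of this sum is $\tO(s^{j/2})$, so Markov's inequality and a union bound apply.

We work on the intersection of these events.
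By (ii), $\mathfrak t>4t_0$.
We prove~\eqref{eq:R1} and~\eqref{eq:R2} by induction.
At $t_0$ they follow from (i)--(iii), the stability of $A+BK_0$ and the smoothness of $\cK$ and $S$.
Suppose that they hold up to $s$ and that $s+1<\mathfrak t$.
Lemma~\ref{lem:local}(a) and (i) give $\|X_{s+1}\|^2=O(\log s)$ and $\|G_{s+1}\|\le s^2$.
Since $G_{s+1}\succeq v(s+1)I\succeq I$, (iii) gives $\|\tilde\Theta_{s+1}G_{s+1}^{1/2}\|^2=O(\log s)$ and $\|\tilde\Theta_{s+1}\|=O(d(s))$.
So $(\hat\Theta_{s+1},K_s)\in\mathcal U$ and the update is defined.

For large $t_0$ we have $\|K_i-K^\star\|^2\le C_1^2d(i)^2\le d(i)$.
Summing~\eqref{eq:avg} and using Lemma~\ref{lem:local}(b) and $H_{s+1}\succeq(s+1)R$ gives
\[
\|K_{s+1}-K^\star\|=O\Big(\frac1s\Big(t_0d(t_0)+\sum_{t_0\le i\le s}d(i)\Big)\Big)=O(d(s)).
\]
The same bound holds at the earlier times, so $\hat S_i-S^\star=O(d(i))$, and the same sum bounds $\|H_{s+1}/(s+1)-S^\star\|$.
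None of these constants depends on $C_1$ once $t_0$ is large, so a large $C_1$ closes the induction.
Finally, summing~\eqref{eq:poisson} and using (iv) bounds the left side of~\eqref{eq:R3} by $\tO(i^{3/4})$.
\end{proof}

\section{Proof of Proposition~\ref{prop:osc}}\label{app:osc}

We use the following form of Furstenberg's theorem.

\begin{fact}[Furstenberg's criterion~\cite{furstenberg,ledrappier}]\label{f:furst}
Let $g_1,g_2,\dots$ be independent and identically distributed real matrices of determinant one with $\EE\log\|g_1\|<\infty$.
Then $\lim_j\frac1j\log\|g_j\cdots g_1\|$ is almost surely a nonnegative constant.
If it is zero, some probability measure on the projective space is invariant under every matrix in the support of $g_1$.
\end{fact}

\runin{The linear flow}
Let $e_1,\dots,e_n$ be the standard basis of $\RR^n$, and define the linear maps
\[
\mathsf N_0(q,p):=(p,0),\qquad \mathsf N_{ij}(q,p):=\big(0,\ F^\top\Sigma_W^{1/2}e_i\,e_j^\top(\Sigma^\star)^{1/2}q\big).
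\]
Each of them has square zero.
Since $F\ne0$ and $\Sigma^\star\succ0$, their kernels intersect only in $0$.
With independent Brownian motions $b_{ij}$, the equation
\[
d\chi=\mathsf N_0\chi\,du+\sum_{i,j}\mathsf N_{ij}\chi\,db_{ij}
\]
has generator $\cD$, and its It\^o and Stratonovich forms agree because $\mathsf N_{ij}^2=0$.
Let $\Lambda_u$ be its fundamental matrix.
All moments of $\Lambda_u$ and $\Lambda_u^{-1}$ are bounded on bounded time intervals.

By the support theorem~\cite{stroock}, the support of $\Lambda_1$ contains the time-one map of every ordinary differential equation obtained by replacing the $db_{ij}$ by piecewise constant controls.
The zero control gives $I+\mathsf N_0$.
A short initial pulse of integral one gives $(I+\mathsf N_0)(I+\mathsf N_{ij})$ in the limit.
So the group $\mathbb G$ generated by this support contains $I+\mathsf N$ for each of the maps $\mathsf N\in\{\mathsf N_0,\mathsf N_{ij}\}$.

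\runin{Uniform growth}
We claim that there is an integer $T\ge1$ with
\begin{equation}\label{eq:uniform}
\EE\log\|\Lambda_T\chi\|\ge1\quad\text{for all unit vectors }\chi .
\end{equation}
The argument by stationary measures follows~\cite{kifer}.
Suppose that for every $T$ a unit vector $\chi_T$ violates~\eqref{eq:uniform}.
Write $[\chi]$ for the line through $\chi$, and let $\psi([\chi]):=\EE\log(\|\Lambda_1\chi\|/\|\chi\|)$, a continuous function on the projective space.
Let $\pi_T$ be the average of the laws of $[\Lambda_j\chi_T]$ over $0\le j<T$.
By the Markov property, $\int\psi\,d\pi_T=\frac1T\EE\log\|\Lambda_T\chi_T\|<\frac1T$.
A weak limit point $\pi$ is stationary for the chain $[\Lambda_j\chi]$ and satisfies $\int\psi\,d\pi\le0$.
By passing to an ergodic component we may take $\pi$ ergodic.
Birkhoff's theorem then gives $\lim_j\frac1j\log\|\Lambda_j\chi\|\le0$ almost surely for $\pi$-almost every $[\chi]$.

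Let $\mathcal V\ne\{0\}$ be the span of the lines in the support of $\pi$.
It has a basis of such vectors $\chi$, so $\lim_j\frac1j\log\|\Lambda_j|_{\mathcal V}\|\le0$.
By stationarity, $\mathcal V$ is invariant under $\mathbb G$, and hence under each $\mathsf N$.
The restrictions $\mathsf N|_{\mathcal V}$ are nilpotent and have trace zero, so Liouville's formula gives $\det\Lambda_1|_{\mathcal V}=1$.
Fact~\ref{f:furst} now yields a $\mathbb G$-invariant probability measure on the projective space of $\mathcal V$.

If $\mathsf N\chi\ne0$, then $[(I+\mathsf N)^j\chi]=[\chi+j\mathsf N\chi]$ tends to $[\mathsf N\chi]\neq[\chi]$.
By Poincar\'e recurrence, the invariant measure is therefore carried by the lines in $\ker\mathsf N$.
This holds for every $\mathsf N$, but no line lies in all the kernels.
The contradiction proves~\eqref{eq:uniform}.

\runin{The Lyapunov function}
Put $\varphi(\chi):=\frac1T\int_0^T\EE\log\|\Lambda_u\chi\|\,du$.
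The scaling relation is clear, and the moment bounds allow differentiation under the expectation to every order for $\chi\ne0$.
By the Markov property,
\[
\EE\varphi(\Lambda_s\chi)-\varphi(\chi)=\frac1T\Big(\int_T^{T+s}-\int_0^s\Big)\EE\log\|\Lambda_u\chi\|\,du .
\]
Dividing by $s$ and letting $s\to0$ gives $\cD\varphi(\chi)=\frac1T\EE\log(\|\Lambda_T\chi\|/\|\chi\|)\ge\frac1T=:\lambda_0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The main task is to show that $\mathfrak t=\infty$ with high probability.
We fix a time $t>4t_0$ and bound the probability that $\mathfrak t=t$.
Throughout, $\ell:=\log t$ and $d:=d(t)$, and $o(1)$ stands for a quantity bounded by a deterministic sequence that tends to zero as $t\to\infty$.

\runin{Constants}
With $\varphi$ and $\lambda_0$ from Proposition~\ref{prop:osc}, we define, in this order,
\[
\begin{gathered}
C_0:=2\|\Sigma_W\|(1+\|F\|)^2(1+\Tr\Sigma^\star)\max_{\|\chi\|=1}\|\nabla\varphi(\chi)\|^2,\\
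\kappa:=1+6C_0/\lambda_0,\qquad r:=2\kappa+3\gamma+5,\qquad k:=r+\kappa+3 .
\end{gathered}
\]

\runin{Windows}
Put
\[
J:=\lfloor\ell^{2k-r}\rfloor,\qquad h:=\lfloor t/(3J)\rfloor,\qquad \delta:=\ell^2/J,\qquad \rho:=\ell^\gamma t^{(\theta-1)/2}.
\]
The windows are the $J$ consecutive intervals $[a,b]$ of length $h$, the first of which starts at $\lceil t/2\rceil$.
They all end before $t$.
We call a window \emph{quiet} if
\begin{equation}\label{eq:quiet}
\cR_b\text{ holds},\qquad \tfrac12v(t)\le\lmin(G_a)\le v(t),\qquad G_b\preceq(1+\delta)G_a .
\end{equation}
This event lies in $\cF_b$.
The number $\rho$ is the scale of the probing.
For $s$ in a window, Assumption~\ref{ass} gives
\begin{equation}\label{eq:probe}
\|\Psi_s\|=O(\rho^2)\ \text{ and }\ \|\Psi_s^{-1}\|=O(\ell^{3\gamma}\rho^{-2})\ \text{ on }\cR_s,\qquad \|\Omega_s\|=O(\rho)\ \text{ on }\cR_{s+1}.
\end{equation}

\runin{The oscillator of a window}
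Fix a window and condition on $\cF_a$.
We may assume $\cR_a$ and the second condition in~\eqref{eq:quiet}, since otherwise the window is not quiet.
Let $\bar S:=H_a/a$.
The matrix $\Pi G_a^{-1}\Pi^\top\bar S^{-1}$ is a product of two positive definite matrices.
Let $\mu>0$ be its largest eigenvalue and $e\in\RR^m$ a corresponding unit eigenvector.

We first check that $\mu\asymp1/v(t)$.
The upper bound follows from $\|G_a^{-1}\|\le2/v(t)$.
For the lower bound, let $z=[z_u;z_x]$ be a unit eigenvector of $G_a$ for $\lmin(G_a)$.
For $t/4\le i<a$ we have $Z_i=L_{K^\star}X_i+\tO(t^{-1/4})$.
Together with~\eqref{eq:R3} and $z^\top G_az\le\sqrt t$, this gives $\|K^{\star\top}z_u+z_x\|=o(1)$.
So $\|z_u\|$ is bounded below by a positive constant, and $\Pi G_a^{-1}\Pi^\top\succeq z_uz_u^\top/v(t)$ gives the claim.

The time unit of the oscillator is $N:=(a/\mu)^{2/3}$.
With $\varepsilon:=N/a$ we have
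\begin{equation}\label{eq:scales}
\varepsilon\asymp\ell^{-2k},\qquad \varepsilon\mu=N^{-1/2}\asymp\ell^kt^{-1/2},\qquad h\asymp\ell^rN,\qquad \delta\asymp\ell^{r+2-2k},\qquad d^2\asymp\ell\mu .
\end{equation}
Define
\[
w:=\mu^{-1}G_a^{-1}\Pi^\top\bar S^{-1}e,\qquad F_a:=P(\hat\Theta_a,K_a)\,\hat\Theta_aL_{K_a}.
\]
Then $\Pi w=e$, $\|w\|=O(1)$ and $F_a=F+O(d)$.
For $s\ge a$ let
\begin{equation}\label{eq:qp}
\begin{gathered}
q_s:=L_{K_s}^\top w,\qquad y_s:=w^\top Z_s=q_s^\top X_s+e^\top\Omega_s,\\
p_s:=-\varepsilon\,E(\hat\Theta_a,K_a)^\top\bar S^{-1}e-N^{-1/2}F_a^\top\sum_{a\le i<s}W_iy_i .
\end{gathered}
\end{equation}
The pair $\chi_s:=(q_s,p_s)$ is $\cF_s$-measurable.
Write $\bar\chi_s:=\max_{a\le i\le s}\|\chi_i\|$.
The next lemma shows that $p_s$ is the velocity of $q_s$, up to an error that is small compared with $\bar\chi_s+\rho$, whatever happens in the other input directions.

\begin{lemma}[Reduction to the oscillator]\label{lem:reduce}
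There is an event of conditional probability at least $\frac9{10}$ on which, if the window is quiet,
\begin{equation}\label{eq:reduce}
N(q_{s+1}-q_s)=p_s+O\big(\ell^{-\kappa-1}(\bar\chi_s+\rho)\big)\qquad\text{for }a\le s<b .
\end{equation}
\end{lemma}

\begin{proof}
We first bound the change $\Delta_s:=\hat\Theta_s-\hat\Theta_a$ of the estimate and then expand the slope.
The normal equations at $a$ and at $s$ give the exact identity
\begin{equation}\label{eq:ls}
\Delta_sG_a=\sum_{a\le i<s}W_iZ_i^\top-\tilde\Theta_s(G_s-G_a).
\end{equation}
The martingale $\sum_{a\le i<s}W_iZ_i^\top G_a^{-1/2}\mathbf 1\{G_{i+1}\preceq(1+\delta)G_a\}$ has mean squared Frobenius norm at most $(n+m)\delta\Tr\Sigma_W$.
By Doob's inequality it stays $O(\sqrt\delta)$ with probability at least $\frac9{10}$.
We work on this event and assume that the window is quiet.
By~\eqref{eq:R1}, $\|\tilde\Theta_sG_a^{1/2}\|=O(\sqrt\ell)$, and $\delta\ell\le1$.
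So~\eqref{eq:ls} gives, for $a\le s\le b$,
\begin{equation}\label{eq:Delta}
\|\Delta_sG_a^{1/2}\|=O(\sqrt\delta),\qquad \|\Delta_s\|^2=O(\delta\mu).
\end{equation}
By~\eqref{eq:R2}, $\hat E_s=O(d)$, and one sample changes $K_s$ and $H_s/s$ by $O(d/t)$.
Hence
\begin{equation}\label{eq:slow}
\|K_s-K_a\|+\|H_s/s-\bar S\|=O(d/J),\qquad\text{and we note that }d^2/J=O(\delta\mu).
\end{equation}

Next we bound $\Delta_sL_{K_a}$.
By~\eqref{eq:quiet} and~\eqref{eq:Delta}, $\sum_{a\le i<b}\|\Delta_sZ_i\|^2=O(\delta^2)$.
Also $Z_i=L_{K_a}X_i+\Pi^\top((K_i-K_a)X_i+\Omega_i)$, and $\sum_{a\le i<b}X_iX_i^\top=h(\Sigma^\star+o(1))$ by~\eqref{eq:R3}.
Since $h^{-1/2}\le\mu$, we obtain
\begin{equation}\label{eq:DL}
\|\Delta_sL_{K_a}\|=O\big(\delta h^{-1/2}+\|\Delta_s\|(d/J+\rho)\big)=O(\delta\mu+\rho).
\end{equation}

Now expand $\hat E_s=E(\hat\Theta_{s+1},K_s)$ around $(\hat\Theta_a,K_a)$.
Lemma~\ref{lem:local}(b) and (c), with~\eqref{eq:Delta}--\eqref{eq:DL} and $\bar S=S^\star+O(d)$, give
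\[
\hat E_s=E(\hat\Theta_a,K_a)+\Pi\Delta_{s+1}^\top F_a+\bar S(K_s-K_a)+O(\delta\mu+\rho).
\]
The gain update reads $q_{s+1}-q_s=-\hat E_s^\top H_{s+1}^{-1}e$.
By the choice of $w$ we have $\Pi^\top\bar S^{-1}e=\mu G_aw$.
Using~\eqref{eq:slow} and $\varepsilon\mu=N^{-1/2}$, and then~\eqref{eq:ls}, we find
\begin{align*}
\frac{s+1}a\,N(q_{s+1}-q_s)&=p_a-N^{-1/2}F_a^\top\Delta_{s+1}G_aw-\varepsilon(q_s-q_a)+O(\varepsilon\delta\mu+\varepsilon\rho)\\
&=p_{s+1}+N^{-1/2}F_a^\top\sum_{a\le i\le s}\tilde\Theta_{s+1}Z_iy_i-\varepsilon(q_s-q_a)+O(\varepsilon\delta\mu+\varepsilon\rho).
\end{align*}

It remains to bound the errors, recalling that $r+2-k=-\kappa-1$.
We have $\sum_{a\le i\le s}\|\tilde\Theta_{s+1}Z_i\|^2=O(\delta\ell)$ and $|y_i|=O(\sqrt\ell\,(\bar\chi_s+\rho))$ for $a\le i\le s$.
By the Cauchy--Schwarz inequality, the term containing the sum is
\[
O\big((\delta\ell^2h/N)^{1/2}(\bar\chi_s+\rho)\big)=O\big(\ell^{r+2-k}(\bar\chi_s+\rho)\big).
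\]
Further, $\varepsilon\delta\mu\asymp\ell^{r+2-k}t^{-1/2}\le\ell^{r+2-k}\rho$.
Finally, $\varepsilon\asymp\ell^{-2k}$, $(s+1)/a=1+O(\ell^{r-2k})$ and $p_{s+1}-p_s=O(\ell N^{-1/2}(\bar\chi_s+\rho))$.
These bounds give~\eqref{eq:reduce}.
\end{proof}

\begin{lemma}[Quiet windows are unlikely]\label{lem:quiet}
Each window is quiet with probability at most $\frac12$ given $\cF_a$.
\end{lemma}

\begin{proof}
We first show that the probing lifts $\chi_s$ well above its own scale $\rho$.
We then show that the instability takes over.

\runin{Step 1, the start}
Let $\rho_1:=\ell^{\kappa+2}\rho$, and let $s_1$ be the first $s\ge a$ with $\|\chi_s\|\ge\rho_1$.
Let $\sigma$ be the smallest of $s_1$, $a+\lfloor h/2\rfloor$ and the first $s$ at which $\cR_s$ fails.
The process $p_s$ stopped at $\sigma$ is a martingale.
For $s<\sigma$,
\[
\EE\big[\|p_{s+1}-p_s\|^2\mid\cF_s\big]=N^{-1}\Tr(F_a^\top\Sigma_WF_a)\big((q_s^\top X_s)^2+e^\top\Psi_se\big).
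\]
By~\eqref{eq:probe} and $F\ne0$, this is at least a constant times $\ell^{-3\gamma}\rho^2/N$.
The conditional fourth moments of these increments are $O(\ell^2\rho_1^4/N^2)$, so the largest squared increment has mean $O(\sqrt h\,\ell\rho_1^2/N)=O(\rho_1^2)$.
Since $\|p_s\|<\rho_1$ for $s<\sigma$, it follows that $\EE\|p_\sigma-p_a\|^2=O(\rho_1^2)$.
Orthogonality of the increments gives
\[
\EE[\sigma-a]=O(\ell^{2\kappa+4+3\gamma}N)=O(h/\ell).
\]
By Markov's inequality, outside an event of probability $o(1)$, a quiet window has $s_1\le a+h/2$.

\runin{Step 2, the Lyapunov function along the run}
Suppose that $s_1\le a+h/2$.
Let $s_2$ be the first $s\ge s_1$ such that $\|\chi_s\|<\ell^{-\kappa}\bar\chi_s$, or $\cR_s$ fails, or $s=s_1+\lceil\ell^2N\rceil$.
This is a stopping time, and $s_2\le b$ because $r>2$.
For $s_1\le i<s_2$,
\begin{equation}\label{eq:above}
\|\chi_i\|\ge\ell^{-\kappa}\bar\chi_i\ge\ell^2\rho .
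\end{equation}
For these $i$ define
\[
\begin{gathered}
g_i:=\nabla_p\varphi(\chi_i)^\top(p_{i+1}-p_i),\qquad
\Gamma_i:=\tfrac12\Tr\big(F^\top\Sigma_WF\,\nabla_p^2\varphi(\chi_i)\big)\,q_iq_i^\top,\\
\zeta_i:=\tfrac12(q_i^\top X_i)^2\Tr\big(F^\top(W_iW_i^\top-\Sigma_W)F\,\nabla_p^2\varphi(\chi_i)\big),
\end{gathered}
\]
and set them to zero for all other $i$.
By the scaling of $\varphi$, the matrices $\Gamma_i$ are bounded.

Assume now that the window is quiet and that~\eqref{eq:reduce} holds.
By~\eqref{eq:above},
\[
N(q_{i+1}-q_i)=p_i+O(\|\chi_i\|/\ell),\qquad p_{i+1}-p_i=O(\ell N^{-1/2}\|\chi_i\|).
\]
Taylor's formula, whose cubic and mixed terms are $O(\ell^3N^{-3/2})$, gives
\[
\varphi(\chi_{i+1})-\varphi(\chi_i)=g_i+\frac1N\Big(p_i^\top\nabla_q\varphi(\chi_i)+\tfrac12y_i^2\,W_i^\top F_a\nabla_p^2\varphi(\chi_i)F_a^\top W_i+o(1)\Big).
\]
Replacing $y_i$ by $q_i^\top X_i$ changes the bracket by $O(\ell^{3/2}\rho/\|\chi_i\|)=o(1)$.
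Replacing $F_a$ by $F$ changes it by $O(\ell^2d)=o(1)$.
Therefore
\begin{equation}\label{eq:ito}
\varphi(\chi_{i+1})-\varphi(\chi_i)=g_i+\frac1N\Big(\cD\varphi(\chi_i)+\zeta_i+\Tr\big(\Gamma_i(X_iX_i^\top-\Sigma^\star)\big)+o(1)\Big).
\end{equation}
We average the trace term as in the perturbed test function method~\cite{kushner}.
Insert~\eqref{eq:poisson} and sum by parts, using $\|\Gamma_i-\Gamma_{i-1}\|=O(\ell N^{-1/2})$ for $s_1<i<s_2$.
Over any interval in $[s_1,s_2]$, the telescoping part and the remainder of~\eqref{eq:poisson} contribute $O(\ell)+\ell^2N\cdot\tO(t^{-1/4})=o(N)$.
With $\zeta_i':=\zeta_i+\Tr(\Gamma_i\cL(M_i))$ and $\cD\varphi\ge\lambda_0$, we obtain for all $s_1\le s\le s'\le s_2$
\begin{equation}\label{eq:sum}
\varphi(\chi_{s'})-\varphi(\chi_s)\ge(\lambda_0-o(1))\frac{s'-s}N+\sum_{s\le i<s'}g_i+\frac1N\sum_{s\le i<s'}\zeta_i'-o(1).
\end{equation}

\runin{Step 3, the martingale terms}
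The following two probability bounds are taken under the law given $\cF_a$, without conditioning on quietness.
The $\zeta_i'$ are martingale differences with conditional variance $O(\ell^2)$, and at most $\lceil\ell^2N\rceil$ of them are nonzero.
By Doob's inequality, all their partial sums are at most $N$ in absolute value, with probability $1-O(\ell^4/N)$.

Given $\cF_i$ and $\omega_i$, the variable $g_i$ is centred Gaussian; let $u_i$ be its variance.
Put $\vartheta:=\lambda_0/C_0$.
From each of the $O(\ell^2)$ stopping times $s^{(j)}:=s_1+j\lceil N\rceil$, $0\le j\le\ell^2+1$, start the exponential martingales $\exp(\pm\vartheta\sum g_i-\frac12\vartheta^2\sum u_i)$.
Each of them exceeds $\ell^3$ with probability at most $\ell^{-3}$.
So with probability $1-O(1/\ell)$,
\begin{equation}\label{eq:gauss}
\Big|\sum_{s^{(j)}\le i<s'}g_i\Big|\le\frac\vartheta2\sum_{s^{(j)}\le i<s'}u_i+\frac{3\log\ell}\vartheta\qquad\text{for all these }j\text{ and all }s'\ge s^{(j)} .
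\end{equation}

On a quiet window, $|y_i|\le\|\chi_i\|(\|X_i\|+1)$ by~\eqref{eq:probe} and~\eqref{eq:above}.
By~\eqref{eq:R3} and the definition of $C_0$, this gives $\sum_{s\le i<s'}u_i\le C_0(s'-s)/N+o(1)$.
We apply~\eqref{eq:gauss} twice, from the last $s^{(j)}\le s$ to $s$ and to $s'$.
Since $6/\vartheta=\kappa-1$,
\[
\Big|\sum_{s\le i<s'}g_i\Big|\le\frac{\lambda_0(s'-s)}{2N}+(\kappa-1)\log\ell+O(1).
\]

\runin{Step 4, the contradiction}
We have excluded events of total probability at most $\frac1{10}+o(1)\le\frac12$.
Suppose that the window is quiet and that none of them occurs.
Then~\eqref{eq:sum}, Step~3 and $\varphi(\chi)=\log\|\chi\|+O(1)$ give, for large $t$,
\[
\|\chi_{s'}\|\ge\ell^{-\kappa}\|\chi_s\|\exp\Big(\frac{\lambda_0(s'-s)}{3N}\Big)\qquad\text{for all }s_1\le s\le s'\le s_2 .
\]
Since $\bar\chi_{s_1}=\|\chi_{s_1}\|$, this implies $\|\chi_{s_2}\|\ge\ell^{-\kappa}\bar\chi_{s_2}$.
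Also $\cR_{s_2}$ holds, so $s_2=s_1+\lceil\ell^2N\rceil$.
Hence $\|\chi_{s_2}\|\ge t^{-1/2}\exp(\lambda_0\ell^2/3)$.
But~\eqref{eq:qp}, \eqref{eq:R1} and~\eqref{eq:R2} give $\|\chi_{s_2}\|=O(t)$.
For large $t$ these two bounds are incompatible.
\end{proof}

\runin{Proof of Theorem~\ref{thm:main}}
Suppose that the event of Lemma~\ref{lem:regular} holds and that $\mathfrak t=t$.
Every window then satisfies the first two conditions of~\eqref{eq:quiet}, because $b<t$ and $\frac12v(t)\le v(a)\le\lmin(G_a)\le\lmin(G_t)<v(t)$.
A window that violates the third condition increases $\log\det G_s$ by at least $\log(1+\delta)\ge\delta/2$.
The total increase over all windows is $O(\ell)$, since $I\preceq G_s\preceq t^2I$.
So at most $O(\ell/\delta)=O(J/\ell)$ windows are not quiet, and at least $\frac34J$ are quiet.

By Lemma~\ref{lem:quiet} and the Azuma--Hoeffding inequality, this has probability at most $e^{-J/8}\le t^{-3}$.
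We sum over $t>4t_0$.
With probability at least $1-5t_0^{-2}$, therefore, $\mathfrak t=\infty$ and every $\cR_s$ holds.
On this event, (a) and (b) follow from~\eqref{eq:R1} and~\eqref{eq:R2}, since $C$ is smooth near its minimizer $K^\star$.
Part (c) follows from $H_t\succeq\frac t2S^\star$.

For (d), the Riccati equation gives
\[
c(X_i,U_i)-C^\star=X_i^\top P^\star X_i-X_{i+1}^\top P^\star X_{i+1}+(U_i-K^\star X_i)^\top S^\star(U_i-K^\star X_i)+\xi_i,
\]
where $\xi_i:=2W_i^\top P^\star\Theta Z_i+W_i^\top P^\star W_i-C^\star$.
The first two terms telescope to at most $O(\log t_0)$, and the third is $\tO(i^{-1/2})$.
On the above event $\|Z_i\|\le\log i$ for all $i\ge t_0$.
The variables $\xi_i\mathbf 1\{\|Z_i\|\le\log i\}$ are conditionally sub-exponential martingale differences of scale $O(\log i)$.
By Bernstein's inequality and a union bound, their sums up to $t$ are $\tO(\sqrt t)$ for all $t$, with probability at least $1-t_0^{-2}$.
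This proves (d), and $6t_0^{-2}\le1/t_0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:tempered}}\label{app:tempered}

We show that fast convergence of the gains would need information of order nearly $t^{1/2}$, while the tempered loop would then collect only about $t^{1/4}$.
Let $\beta>0$ be small.
Let $\cE$ be the event that $A\ne0$, $B\neq0$, there is no breakdown and $t^{1/2-\beta}(C(K_t)-C^\star)$ has a finite upper limit.
In this appendix, $O^*(x_t)$ denotes a bound $C't^{c\beta}x_t$ that holds for large $t$ almost surely on $\cE$, with a finite random $C'$ and an absolute constant $c$.

\runin{Bayesian embedding}
We follow~\cite{sternby,kumar}.
Fix offline data with $G_{t_0}\succ0$, draw the plant from $\Nor(\hat\Theta_{t_0},\Sigma_WG_{t_0}^{-1})$ and run the online phase.
It suffices to show that $\cE$ is null in this experiment.
Indeed, this prior is equivalent to Lebesgue measure, and under every plant the offline data have a Lebesgue density and $G_{t_0}\succ0$ almost surely, so Fubini's theorem gives the statement.

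Let $\cI_t$ be the data $(X_0,U_0,\dots,X_t)$.
Given $\cI_t$, the plant has the law $\Nor(\hat\Theta_t,\Sigma_WG_t^{-1})$, and
\begin{equation}\label{eq:rls}
\hat\Theta_{t+1}-\hat\Theta_t=\epsilon_tZ_t^\top G_t^{-1},\qquad \epsilon_t:=\frac{X_{t+1}-\hat\Theta_tZ_t}{1+Z_t^\top G_t^{-1}Z_t}.
\end{equation}
Given $(\cI_t,U_t)$, the variable $\epsilon_t$ is centred Gaussian with variance at most $\Sigma_W$.
By the Borel--Cantelli lemma, $W_t$, $\omega_t$, $\epsilon_t$ and $\tilde\Theta_tG_t^{1/2}$ are $O^*(1)$.
Since $H_t\ge R$, we have $\Omega_t=O^*(t^{-1/2})$.

\runin{The information needed}
The cost-difference identity~\cite[Appendix~A]{bhole} gives $C(K)-C^\star\ge\Sigma_WS^\star(K-K^\star)^2$.
So $K_t-K^\star=O^*(t^{-1/4})$, and hence $X_t=O^*(1)$.
Put $\mathsf g_t:=\sum_{i<t}X_i^2$.
The martingale strong law gives $\liminf\mathsf g_t/t>0$ and $\sum_{i<t}W_iX_i=O^*(t^{1/2})$.
Therefore
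\[
\mathsf g_t^{-1}\sum_{i<t}X_{i+1}X_i=A_\star+O^*(t^{-1/4}).
\]
Since $A_\star\ne0$, the plant is a smooth function of $(K^\star,A_\star)$, through
\[
P^\star=\frac{Q+RK^{\star2}}{1-A_\star^2},\qquad B=-\frac{RK^\star}{P^\star A_\star},\qquad A=A_\star-BK^\star .
\]
So there are $\cI_t$-measurable estimates $\check\Theta_t$ and an absolute constant $c$ such that, up to a null set, $\cE$ lies in the union over $j$ of the events
\[
\cE_j:=\{\|\check\Theta_t-\Theta\|\le t^{-1/4+c\beta}\text{ for all }t\ge j\}.
\]
By the Gaussian form of the posterior, $\PP(\cE_j\mid\cI_t)\le t^{-1/4+c\beta}(\lmin(G_t)/\Sigma_W)^{1/2}$ for $t\ge j$.
By martingale convergence, the left side has a positive limit almost surely on $\cE_j$.
Hence
\begin{equation}\label{eq:need}
1/\lmin(G_t)=O^*(t^{-1/2}),\qquad \tilde\Theta_t=O^*(t^{-1/4}).
\end{equation}

\runin{The information collected}
Let
\[
\bar K_t:=\mathsf g_t^{-1}\sum_{i<t}U_iX_i,\qquad V_t:=\sum_{i<t}(U_i-\bar K_tX_i)^2,\qquad z_t:=U_t-\bar K_tX_t .
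\]
Then $\lmin(G_t)\le V_t$, $V_{t+1}\le V_t+z_t^2$ and $z_t=O^*(t^{-1/4})$.
Block inversion gives
\begin{equation}\label{eq:GZ}
G_t^{-1}Z_t=\frac{z_t}{V_t}[1;-\bar K_t]+\frac{X_t}{\mathsf g_t}[0;1]=O^*\big(|z_t|t^{-1/2}+t^{-1}\big)=O^*(t^{-3/4}).
\end{equation}
Let $\hat K_t:=\cK(\hat\Theta_t)$, where $\cK$ and its gradient are set to zero on models that are not stabilizable.
By~\eqref{eq:rls} and~\eqref{eq:GZ}, $\hat K_{t+1}-\hat K_t=O^*(t^{-3/4})$.
On $\cE$ we have $H_t\to S^\star/(1-\alpha)$, so Lemma~\ref{lem:local}(b) gives $K_{t+1}-\hat K_{t+1}=\alpha_t(K_t-\hat K_{t+1})$ with $\alpha_t\to\alpha$.
Because $\alpha<1$, it follows that
\[
K_t-\hat K_t=O^*(t^{-3/4}).
\]

Put $Y_t:=\mathsf g_t(\hat K_t-\bar K_t)$ and $f_t:=(Y_t^2+t)^{1/2}$.
Then $z_t=O^*(f_t/t)$, and
\[
Y_{t+1}-Y_t=\mathsf g_{t+1}(\hat K_{t+1}-\hat K_t)+(\hat K_t-K_t)X_t^2-\Omega_tX_t=\eta_t+O^*(t^{-1/2}),
\]
where $\eta_t:=\mathsf g_{t+1}\epsilon_t\nabla\cK(\hat\Theta_t)^\top G_t^{-1}Z_t$.
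The law of $\eta_t$ given $\cI_t$ is symmetric, and $\eta_t=O^*(f_tt^{-1/2})$ by~\eqref{eq:GZ}.
For small $\beta$ the step $Y_{t+1}-Y_t$ is thus eventually at most $f_t/2$ in absolute value.
On that range the second derivative of $y\mapsto(y^2+t)^{1/2}$ is at most $8t/f_t^3$.
The quadratic Taylor term is therefore $O^*(1/f_t)=O^*(t^{-1/2})$.
So there is an absolute constant $c_1$ such that, almost surely on $\cE$, for all large $t$,
\begin{equation}\label{eq:super}
f_{t+1}\le f_t+\frac{Y_t}{f_t}\,\eta_t\mathbf 1\{|\eta_t|\le f_t\}+t^{-1/2+c_1\beta}.
\end{equation}

The right side of~\eqref{eq:super} is always nonnegative, and its mean given $\cI_t$ is $f_t+t^{-1/2+c_1\beta}$.
Let $I_{j,t}$ be the indicator that~\eqref{eq:super} holds at the times $j,\dots,t-1$.
By induction, $\EE[f_tI_{j,t}\mid\cI_j]\le f_j+2t^{1/2+c_1\beta}$.
For every $j$, the series $\sum_tt^{-3/2-(c_1+1)\beta}f_tI_{j,t}$ is therefore finite almost surely.
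Hence $\sum_tt^{-3/2-(c_1+1)\beta}f_t<\infty$ almost surely on $\cE$.

The two bounds on $z_t$ give $z_t^2=O^*(t^{-5/4}f_t)$, so
\[
\lmin(G_t)\le V_t\le V_{t_0}+\sum_{t_0\le i<t}z_i^2=O^*(t^{1/4}).
\]
For a small enough absolute $\beta$ this contradicts~\eqref{eq:need}.
Thus $\cE$ is a null event.\hfill$\square$

\end{document}
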